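\documentclass[11pt]{scrartcl}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\up}{\mathsf{update}}
\newcommand{\sel}{\mathsf{select}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Rect}{\mathrm{Rect}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Zed}{\mathbb{Z}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Stochastic convergence of random search to constant-factor
  Pareto set approximations with nearly minimal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that random search with a bounded archive and no
other memory can approximate every Pareto front within a constant
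factor of the error of the best $k$ points. For any fixed number of
objectives and any $\eta>0$, an archive of size $K=O(k^{1+\eta})$
suffices, regardless of the size of the search space and the ranges of
the objectives. The selection rule is deterministic and maximizes a
Pareto-compliant ranking of sets. On a finite search space $\X$, the
archive reaches its limit, a subset of the Pareto front, after at most
$K|\X|$ samples in expectation. On continuous search spaces with
compact image, the same ratio holds in the limit with probability one.
The memory is nearly minimal: with five or more objectives, no
convergent archiver of size $O(k)$ has a constant ratio, whatever its
running time.
\end{abstract}

\section{Introduction}

Consider the simultaneous maximization of $m\ge2$ real objectives
$f=(f_1,\ldots,f_m)$ over a search space $\X$, and let $\Y=f(\X)$.
Except in Theorem~\ref{the:cont}, $\X$ is finite. Vectors are compared
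componentwise, and adding a scalar to a vector means adding it to each
component. A set of pairwise incomparable vectors is called
\emph{independent}. The set of maximal elements of
$S\subseteq\Real^m$ is written $S^*$, so that $\Y^*$ is the
\emph{Pareto front}. We work with objective vectors throughout. An
implementation would store one preimage with each of them.

A few points usually have to stand in for the whole front. The loss is
measured by additive $\e$-dominance. The multiplicative version is
obtained by taking logarithms of the objectives.

\begin{definition}[approximation error]
For $a,y\in\Real^m$ and a nonempty finite set $\A\subseteq\Real^m$, let
\[
d(a,y)=\min\{\e\ge0\mid a+\e\ge y\},\qquad
d(\A,y)=\min_{a\in\A}d(a,y).
\]
The error of $\A$ on a set $S$, and the best error attainable with $k$
points, are
\[
\e(\A,S)=\sup_{y\in S}d(\A,y),\qquad
\opt_k(S)=\inf\{\e(\A,S)\mid \A\subseteq S,\ 1\le|\A|\le k\}.
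\]
\end{definition}

The function $d$ is not symmetric, but it satisfies
$d(a,z)\le d(a,y)+d(y,z)$ and $d(a,y)\le\|a-y\|_\infty$.

We study Algorithm~\ref{RS}, the model of Laumanns~\cite{L07}. All that
it remembers from one iteration to the next is the archive $\A_t$.

\begin{algorithm}[ht]
\caption{Random search with an archive}
\label{RS}
\begin{algorithmic}[1]
\STATE $\A_0\leftarrow\emptyset$
\FOR{$t=1,2,\ldots$}
\STATE sample $x_t\in\X$ uniformly and set $\xi_t\leftarrow f(x_t)$
\STATE $\A_t\leftarrow\up(\A_{t-1},\xi_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[archiver]
\label{def:archiver}
An archiver of capacity $K$ is a rule $\up$, possibly randomized, that
maps $(\A,\xi)$ to a subset of $\A\cup\{\xi\}$ with at most $K$
elements, and that discards nothing if $\A\cup\{\xi\}$ is an
independent set with at most $K$ elements. It is convergent if, on
every finite problem, $\A_t$ is eventually constant with probability
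one. It has ratio $C$ against $k$ points if, in addition, the limit
$\A_\infty$ satisfies $\e(\A_\infty,\Y)\le C\cdot\opt_k(\Y)$ with
probability one on every finite problem.
\end{definition}

We ask whether a constant ratio is possible with a capacity that
depends only on $k$ and $m$, and if so, how far the capacity has to
exceed $k$.

\section{Related work and previous results}

Convergence of a bounded archive to some subset of the Pareto front
was shown in~\cite{RA00}. The archivers of~\cite{LTDZ02}, and their
counterparts for continuous problems~\cite{SLCDT08}, reach a
prescribed error, but their size bounds depend on the ranges of the
objectives. Selection by a Pareto-compliant quality indicator keeps
the size fixed and leads to a local optimum of the
indicator~\cite{KC03,LKL11,LLY24}. For the hypervolume indicator there
are guarantees in terms of the hypervolume itself~\cite{BF14}, and for
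two objectives there are worst-case bounds on the error of its global
optima~\cite{BF13}. These results do not compare the limit archive
with $\opt_k(\Y)$ on the given instance.

Laumanns~\cite{L07} raised the question of what local optimality
implies for the error. He proposed an archiver whose error is bounded
by the side length of the finest grid, in a fixed hierarchy, on which
the front can be covered within the capacity. This side length can be
far from optimal. Take the nested grids $\lfloor z/2^b\rfloor$,
$b\in\Zed$, a small $\delta>0$, and the $K+1$ points
\[
a=(K+\tfrac12,K,-\delta),\qquad a'=(K,K+\tfrac12,-\delta),\qquad
(j,-j,0)\quad(1\le j<K).
\]
The finest grid on which two of their boxes are comparable is $b=0$,
and there the only such pair is $a,a'$. The archive of all points
except $a'$ therefore rejects $a'$ forever. Its error is $1/2$, while
$\opt_2(\Y)\le\delta$. No capacity gives this archiver a finite ratio,
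even against two points.

Laumanns and Zenklusen~\cite{LZ11} gave a second algorithm, which
adapts a separately stored value of $\e$ and converges to an optimal
set of $k$ points. Because of the additional data, it is not an
archiver in the sense of Definition~\ref{def:archiver}. Its guarantee
concerns the limit only, and polynomial running time cannot be
expected, since computing $\opt_k$ is NP-hard for three
objectives~\cite{KP07}. Offline approximation algorithms are given
in~\cite{VY05,KP07,DY09}. With exactly $k$ points, Diakonikolas and
Yannakakis~\cite{DY09} obtain a constant ratio for three objectives,
and the ratio $O(\log^*k)$ is possible for any number~\cite{A01}. For
fixed $m$, the error $\opt_k$ can be reached with $O(k\log k)$ points
by geometric set cover~\cite{DY09}. These methods work on the whole
front, or on a discretization whose size depends on the objective
ranges, and a bounded archive can hold neither.

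We construct an archiver that, for fixed $m$ and any fixed integer
$L\ge1$, has ratio $6mL+4$ at capacity $O(k^{1+m/L}\log 2k)$
(Theorem~\ref{the:main}). To our knowledge, no earlier archiver had a
finite ratio for three or more objectives at any capacity depending
only on $k$ and $m$. The guarantee carries over to continuous
problems (Theorem~\ref{the:cont}), the setting left open
in~\cite{L07}. Conversely, for $m\ge5$ a ratio $C$ requires capacity
$\Omega(k(\log\log k)^{c/C})$ for an absolute constant $c>0$
(Theorem~\ref{the:lower}).

Several ingredients are borrowed. The use of a multilevel grid and of
a potential that is never evaluated follows~\cite{L07}. We choose
badly approximated points first, as in~\cite{G85}, and we break ties
by the Z-order~\cite{M66} after widening the dominance cone as
in~\cite{IKK01}. Keeping just the points from which a computation can
be replayed is the idea of sample compression~\cite{FW95}. The lower
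bound adapts the rectangles of Pach and Tardos~\cite{PT13}, arranges
them in layers in the spirit of~\cite{C05}, and uses the well-known
token-swapping proof of a theorem of Graham and Kleitman~\cite{GK73}.
The main new step is Lemma~\ref{lem:climb}. It measures progress on a
grid built from the \emph{ranks} of the coordinates of an unknown
optimal solution, which removes all dependence on the objective
ranges.

\section{Stochastic convergence analysis}

The archiver puts a sequence of maximization queries to
$\A\cup\{\xi\}$ and keeps the first $K$ distinct answers. We first
show that random search then converges to the answers that $\Y$ itself
would give. We then bound the number of queries after which the
answers approximate $\Y$ well. We begin with the order that breaks
ties.

\begin{definition}[grid order]
Let $M$ be the linear map $Mz=z+\sum_i z_i$, whose inverse is
$M^{-1}w=w-\frac1{m+1}\sum_i w_i$. For $b\in\Zed$ put
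$\theta_b=(-1)^b/3$. The box index and the rounding of $z$ at level
$b$ are
\[
\beta_b(z)=\lfloor 2^{-b}Mz-\theta_b\rfloor\in\Zed^m,\qquad
\rho_b(z)=M^{-1}\bigl(2^b(\beta_b(z)+\theta_b)\bigr).
\]
For $z\ne z'$ write $z\prec z'$ if $\beta_b(z)$ is lexicographically
smaller than $\beta_b(z')$ at the largest level $b$ at which they
differ.
\end{definition}

Two distinct points have different indices for all sufficiently
negative $b$ and, because of the shift $\theta_b$, equal indices for
all large $b$. Hence $\preceq$ is a linear order. The grids are
nested, since
$2^{b+1}(j+\theta_{b+1})=2^b(2j-(-1)^b+\theta_b)$. Thus $\rho_b(z)$
determines $\rho_{b'}(z)$ for all $b'\ge b$.

\begin{lemma}
\label{lem:grid}
The rounding and the grid order have the following properties.
\begin{enumerate}
\item[(i)] $\|\rho_b(z)-z\|_\infty\le2^b$.
\item[(ii)] If $Mz\le Mz'$, and in particular if $z\le z'$, then
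$z\preceq z'$.
\item[(iii)] If $o\preceq v$ and $o\ge v-\sigma$ with $\sigma\ge0$,
then $o\le v+m\sigma$.
\item[(iv)] Along a bounded $\preceq$-nondecreasing sequence, each
$\rho_b$ is eventually constant, and the sequence converges.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $z-\rho_b(z)=M^{-1}w$ with $w\in[0,2^b)^m$. Each component of
$M^{-1}w$ is a difference of two numbers in $[0,2^b)$, which gives
(i). Under the premise of (ii), $\beta_b(z)\le\beta_b(z')$ at all
levels. For (iii), let $o\ne v$. By (ii) there is an $i$ with
$(Mo)_i<(Mv)_i$, so $\sum_j(o_j-v_j)<v_i-o_i\le\sigma$. Every term of
this sum is at least $-\sigma$, hence every term is at most $m\sigma$.
For (iv), nestedness implies that each box of level $b$ is an interval
of $\preceq$. The sequence meets finitely many of these boxes and
never returns to one it has left. Convergence follows from (i).
\end{proof}

\begin{definition}[query]
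A query is a function $\varphi:\Real^m\to\Zed\cup\{-\infty\}$ with
$\varphi(z)\le\varphi(z')$ whenever $z\le z'$. It ranks points by
their value of $\varphi$, with ties broken by $\preceq$. Its answer on
a nonempty finite set $S$ is the highest ranked point of $S$.
\end{definition}

By Lemma~\ref{lem:grid}(ii), this ranking extends the componentwise
order, so every answer belongs to $S^*$.

Fix an integer $L\ge1$ and put $s=mL$. Algorithm~\ref{Q} lists the
queries. Each round first finds a \emph{target} $y$ that is badly
approximated by the previous answers. The target also determines the
\emph{step} $r$. The \emph{wall query} looks for a good point above a
vector close to $y$. The \emph{climbing queries} then explore a tree
of depth $s$, in which each move maximizes one objective while losing
at most $3r$ in any objective.

\begin{algorithm}[ht]
\caption{The queries put to a finite set $S$}
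\label{Q}
\begin{algorithmic}[1]
\STATE ask the constant query $0$
\FOR{$n=1,2,\ldots$}
\STATE $P_n\leftarrow$ the set of all answers so far
\STATE (target) $y\leftarrow$ the answer to
$\psi(z)=\sup\{b\in\Zed\mid d(\rho_b(P_n),z)>(3s+1)2^b\}$
\STATE \textbf{if} $\psi(y)=-\infty$ \textbf{then stop}
\STATE $b\leftarrow\psi(y)$, \ $r\leftarrow2^b$
\STATE for each $i$, let $u^n_i$ be the largest of the numbers
$\rho_b(y)_i-r-jr/n$, $0\le j<n$, that has distance at least $r/(2n)$
from all of $u^1_i,\ldots,u^{n-1}_i$
\STATE (wall) $v\leftarrow$ the answer to the indicator function of
$\{z\mid z\ge u^n\}$
\STATE $z^{\emptyset}\leftarrow y$
\FOR{all words $\omega i$ over $\{1,\ldots,m\}$ of length
$1,\ldots,s$, ordered by length and then lexicographically}
\STATE (climbing) $z^{\omega i}\leftarrow$ the answer to the query
with value $\lfloor z_i/r\rfloor$ if $z\ge\rho_b(z^\omega)-2r$, and
$-\infty$ otherwise
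\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The number $u^n_i$ exists because each of the $n-1$ earlier values
excludes at most one of the $n$ candidates. A complete round has
$2+m+\cdots+m^s\le2m^s$ queries. We write $y^n,v^n,r_n$ for the values
of $y,v,r$ in round $n$. If the algorithm stops in round $n$, we put
$r_{n'}=0$ and $P_{n'}=P_n$ for all $n'\ge n$.

\begin{lemma}
\label{lem:round}
The steps $r_n$ are nonincreasing, and $\e(P_n,S)\le(6s+4)r_n$ for all
$n$. If $r_n>0$, then
\begin{align}
\label{eq:target}
d(P_n,y^n)>3s\,r_n \qquad\text{and}\qquad y^n-3r_n\le u^n\le v^n .
\end{align}
The algorithm stops, and its set of answers is $S^*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:grid}(i), $d(\rho_b(P_n),z)$ differs from $d(P_n,z)$
by at most $2^b$. So $\psi(z)$ is an integer if $d(P_n,z)>0$, and is
$-\infty$ otherwise. The same estimate gives the first inequality in
(\ref{eq:target}). If $r_n=2^b$, no $z\in S$ meets the condition
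defining $\psi$ at level $b+1$, so $d(P_n,z)\le(3s+2)2^{b+1}$. As
$P_n$ grows, $\psi$ can only decrease, and hence so can $r_n$.

By construction, $y^n-3r_n\le u^n\le y^n$. The wall query therefore
has value $1$ at $y^n$, and so also at $v^n$. Each complete round has
a target outside $P_n$, so the algorithm stops. At that point
$\e(P_n,S)=0$ and $P_n\subseteq S^*$, which forces $P_n=S^*$.
\end{proof}

\begin{definition}[selection rule]
\label{def:rule}
The transcript of $S$ is the sequence of answers in Algorithm~\ref{Q}.
Let $\sel_K(S)$ consist of its first $K$ distinct entries, or of all
of them if there are fewer. Put
\[
\up(\A,\xi)=\sel_K(\A\cup\{\xi\}).
\]
\end{definition}

By Lemma~\ref{lem:round}, this is an archiver of capacity $K$. An
update needs at most $K$ rounds on at most $K+1$ points. The rule has
no knowledge of $k$, of the attainable error, or of the objective
ranges. Since each query is determined by the preceding answers,
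induction on $j$ gives the following \emph{replay property}: if
$S'\subseteq S$ contains the first $j$ answers on $S$, then these are
also the first $j$ answers on $S'$.

\begin{definition}[potential order]
For distinct nonempty finite independent sets $\A,\A'$, consider the
first position at which their transcripts differ. Both entries there
answer the same query. Write $\A\rhd\A'$ if this query ranks the entry
of $\A$ higher.
\end{definition}

Such a position exists, because a transcript determines its
independent set and cannot be a proper prefix of another transcript.
Being lexicographic, $\rhd$ is a linear order.

\begin{lemma}
\label{lem:potential}
If $\A\ne\A'$ are independent and $\e(\A,\A')=0$, then $\A\rhd\A'$.
Moreover, $\sel_K(S)$ is the $\rhd$-greatest independent subset of $S$
with at most $K$ elements.
\end{lemma}

\begin{proof}
At the first difference, the answer on $\A'$ lies below some element
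of $\A$, so it cannot outrank the answer on $\A$. For the second
claim, take the shortest prefix of the transcript of $S$ that contains
$G=\sel_K(S)$. By the replay property, the transcript of $G$ begins
with this prefix. An independent subset of $S$ with at most $K$
elements whose transcript begins with it contains $G$. It then equals
$G$, since $|G|=K$ or $G=S^*$. Any other such subset deviates within
the prefix, necessarily with a lower ranked answer.
\end{proof}

The rule is thus selection by a fixed Pareto-compliant ranking of
sets, and the archive never descends in this ranking. On any countable
domain, such as the rational vectors, the ranking can be represented
by a real-valued unary quality indicator. The next theorem shows that
its only local optimum is the global one.

\begin{theorem}
\label{the:absorb}
With the rule of Definition~\ref{def:rule}, Algorithm~\ref{RS} is
absorbed in $\sel_K(\Y)\subseteq\Y^*$ after at most $K|\X|$ iterations
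in expectation, from any initial archive contained in $\Y$.
\end{theorem}

\begin{proof}
Let $g_1,\ldots,g_J$, $J\le K$, be the elements of $\sel_K(\Y)$ in
order of first appearance. If $S\subseteq\Y$ contains
$g_1,\ldots,g_j$, then so does $\sel_K(S)$, by the replay property.
For $j=J$ the same property gives $\sel_K(S)=\sel_K(\Y)$. Hence an
archive that contains $g_1,\ldots,g_j$ never loses them, and it gains
$g_{j+1}$ as soon as this point is sampled. Each of these $J$ waiting
times has expectation at most $|\X|$.
\end{proof}

It remains to bound the error. Fix a finite set $S$ and $k\ge1$. Let
$\sigma=\opt_k(S)$, let $O\subseteq S$ be a set of at most $k$ points
attaining it, and choose for each $z\in S$ a point $c(z)\in O$ with
$c(z)\ge z-\sigma$. Put
\[
T=(m+1)k+1,\qquad N=(s+1)k,\qquad B=\lceil(2N+1)^{1/L}\rceil .
\]
The wall queries bring the step down to $O(k\sigma)$, however large it
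is initially.

\begin{lemma}
\label{lem:wall}
$r_T\le2T\sigma$.
\end{lemma}

\begin{proof}
Otherwise $r_n>2n\sigma$ for all $n\le T$. For such a round let
$o=c(v^n)$. Label the round $(o,0)$ if $o\ge u^n$. If not, label it
$(o,i)$ for some $i$ with $o_i<u^n_i$. There are at most $T-1$ labels,
so two rounds $n'<n\le T$ have the same label.

Suppose it is $(o,0)$. The wall query of round $n'$ has value $1$ at
$o$, so $o\preceq v^{n'}$. Lemma~\ref{lem:grid}(iii) gives
$d(P_n,o)\le m\sigma\le mr_n$. In round $n$ we have
$o\ge u^n\ge y^n-3r_n$. Hence $d(P_n,y^n)\le(m+3)r_n\le3s\,r_n$,
contrary to (\ref{eq:target}).

Suppose it is $(o,i)$ with $i\ge1$. Then
$o_i<u^n_i\le v^n_i\le o_i+\sigma$, and likewise for $n'$. So
$|u^n_i-u^{n'}_i|\le\sigma<r_n/(2n)$, contrary to the choice of
$u^n_i$.
\end{proof}

The climbing queries limit the number of rounds spent at each of the
remaining steps.

\begin{lemma}
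\label{lem:climb}
For each $r=2^b\ge\sigma$, at most $N(LB)^m$ rounds have step $r$.
\end{lemma}

\begin{proof}
We define a family of at most $N(LB)^m$ boxes and assign a different
one to each round with step $r$.

Let $O'=\{o+(3j+1)r\mid o\in O,\ 0\le j\le s\}$, so $|O'|\le N$. The
$i$-th coordinates of the points of $O'$ divide the $i$-th axis into
at most $2N+1\le B^L$ pieces, namely these values themselves and the
open intervals that remain. Number the pieces $0,1,\ldots$ from left
to right. For $0\le h\le L$, a \emph{cell of height $h$} is the union
of the pieces whose numbers $p$ have a given value of
$\lfloor p/B^h\rfloor$. Cells are intervals. A cell of height $h\ge1$
consists of at most $B$ cells of height $h-1$, its children, and the
cell of height $L$ is the whole axis.

Call a cell on axis $i$ \emph{attached} to $o'\in O'$ if it is
$\{o'_i\}$, or if it does not contain $o'_i$ but is a child of a cell
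that does. There are at most $1+L(B-1)\le LB$ such cells. Our family
consists of the products $Q_1\times\cdots\times Q_m$ of cells attached
to a common point of $O'$.

Now fix a round with step $r$ and target $y$. For each word $\omega$
of length at most $s$, put
\[
w^\omega=z^\omega+3|\omega|r,\qquad
o^\omega=c(z^\omega)+(3|\omega|+1)r\in O'.
\]
Since $\sigma\le r$, we have $w^\omega\le o^\omega$. If $|\omega|<s$,
the point $c(z^\omega)\ge z^\omega-r\ge\rho_b(z^\omega)-2r$ has a
finite value in the query that defines $z^{\omega i}$. Therefore
$z^{\omega i}\ge\rho_b(z^\omega)-2r\ge z^\omega-3r$ and
$z^{\omega i}_i>c(z^\omega)_i-r$. As $w^\emptyset=y$, we obtain
\begin{align}
\label{eq:climb}
y\le w^\omega\le o^\omega\quad(|\omega|\le s),\qquad
w^\omega\le w^{\omega i}\ \text{ and }\
o^\omega_i\le w^{\omega i}_i\quad(|\omega|<s).
\end{align}

For $w\ge y$, let $h_i(w)\in\{0,\ldots,L\}$ be the least height of a
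cell containing both $y_i$ and $w_i$. It is nondecreasing in $w_i$. We
walk down the tree from the empty word, maintaining
$\sum_ih_i(w^\omega)\ge|\omega|$. Suppose that
$h_i(o^\omega)>h_i(w^\omega)$ for some $i$. Then the sum is less than
$mL=s$, so $|\omega|<s$, and we move to $\omega i$. By
(\ref{eq:climb}), this increases the sum by at least one. The walk
thus ends at a word $\omega$ with
\[
h_i(w^\omega)=h_i(o^\omega)=:h_i\qquad\text{for all }i .
\]

If $h_i=0$, then $y_i$ lies in the piece $\{o^\omega_i\}$, so
$y_i=w^\omega_i=o^\omega_i$. Let $Q_i$ be this piece. If $h_i\ge1$,
let $Q_i$ be the cell of height $h_i-1$ that contains $y_i$. It is
attached to $o^\omega$. It does not contain $w^\omega_i\ge y_i$, so it
lies entirely to the left of $w^\omega_i$.

The box $Q=Q_1\times\cdots\times Q_m$ belongs to our family and
contains $y$. All its points are at most
$w^\omega\le z^\omega+3sr$. Since $z^\omega$ is an answer,
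(\ref{eq:target}) shows that no later round with step $r$ has its
target in $Q$. Different rounds therefore receive different boxes.
\end{proof}

\begin{theorem}
\label{the:quality}
Let $R=T+N(LB)^m\lfloor\log_2 4T\rfloor$ and $\kappa=2m^sR$. For every
nonempty finite $S\subseteq\Real^m$, the answers to the first $\kappa$
queries, or to all queries if there are fewer, have error at most
$(6s+4)\opt_k(S)$ on $S$.
\end{theorem}

\begin{proof}
These answers include $P_R$, so by Lemma~\ref{lem:round} it suffices
to show that $r_R\le\sigma$. For $\sigma=0$ this follows from
Lemma~\ref{lem:wall}. If $r_R>\sigma>0$, then the steps of the rounds
$T,\ldots,R$ all lie in $[\sigma,2T\sigma]$. This interval contains at
most $\lfloor\log_24T\rfloor$ powers of two. By
Lemma~\ref{lem:climb}, at most $R-T$ rounds have such a step, a
contradiction.
\end{proof}

The main result follows by combining the two theorems.

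\begin{theorem}
\label{the:main}
Let $m\ge2$ and $k,L\ge1$. Let $K\ge\kappa$, with $\kappa$ as in
Theorem~\ref{the:quality}, so that $\kappa=O(k^{1+m/L}\log2k)$ for
fixed $m$ and $L$. On every finite problem, Algorithm~\ref{RS} with
the rule of Definition~\ref{def:rule} converges with probability one,
after at most $K|\X|$ iterations in expectation, to a set
$\A_\infty\subseteq\Y^*$ with
\[
\e(\A_\infty,\Y)\le(6mL+4)\,\opt_k(\Y).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{the:absorb}, the limit is $\sel_K(\Y)$. It contains
the answers to the first $\kappa$ queries, so
Theorem~\ref{the:quality} applies.
\end{proof}

For fixed $m$ and $\eta>0$, the choice $L=\lfloor m/\eta\rfloor+1$
gives capacity $O(k^{1+\eta})$ and ratio at most $6m^2/\eta+6m+4$. The
choice $L=\lceil\sqrt{\log 2k}\,\rceil$ gives capacity $k^{1+o(1)}$
and ratio $O(\sqrt{\log 2k})$. By Lemmas~\ref{lem:round}
and~\ref{lem:wall}, the linear capacity $2m^sT$ already gives the
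finite ratio $2T(6s+4)$.

If only $k$ points are to be reported, they can be chosen from the
archive alone. Let $C=6mL+4$ and $\sigma=\opt_k(\Y)$. Replacing each
point of an optimal $k$-set by its best approximation in $\A_\infty$
shows that $\opt_k(\A_\infty)\le(C+1)\sigma$. A subset attaining
$\opt_k(\A_\infty)$ therefore has error at most $(2C+1)\sigma$ on
$\Y$.

In a continuous search space the answers may change infinitely often.
Later queries depend on them only through their roundings, however,
and this preserves the guarantee.

\begin{theorem}
\label{the:cont}
Let $\Y\subseteq\Real^m$ be compact, and let $\xi_1,\xi_2,\ldots\in\Y$
be a sequence that visits every neighborhood of every point of $\Y$
infinitely often. For $K\ge\kappa$, the archives
$\A_t=\sel_K(\A_{t-1}\cup\{\xi_t\})$ satisfy
\[
\limsup_{t\to\infty}\e(\A_t,\Y)\le(6mL+4)\,\opt_k(\Y).
\]
In particular, this holds with probability one if the $\xi_t$ are
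independent samples from a distribution with support $\Y$.
\end{theorem}

\begin{proof}
For $j\le K$, let $a_j(t)\in\A_t$ be the $j$-th answer in the $t$-th
update, if it exists. Call $j$ \emph{settled} if there is a query
$\varphi_j$, bounded above on $\Y$, with the following property for
all large $t$: the $j$-th query of the $t$-th update is asked, and it
has the same answer as $\varphi_j$ on every finite set containing
$a_j(t)$. Since $a_j(t-1)$ competes in the $t$-th update, the value
$\varphi_j(a_j(t))$ is then eventually nondecreasing, and so
eventually constant. From then on $a_j(t)$ is
$\preceq$-nondecreasing. By Lemma~\ref{lem:grid}(iv), it converges and
each of its roundings is eventually constant.

We show by induction that either $\e(\A_t,\Y)\to0$, or every $j\le K$
is settled and the target queries among them eventually return
constant finite levels. The first query is fixed. A wall or climbing
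query is determined by the levels found so far and by the roundings of
earlier answers at these levels. By the induction hypothesis it is
eventually fixed, and hence settled.

Let the $j$-th query be a target query. Write
$P(t)=\{a_1(t),\ldots,a_{j-1}(t)\}$, and let
$b(t)\in\Zed\cup\{-\infty\}$ be the level it returns. The sets $P(t)$
converge to a finite set $P$. If $b(t)\to-\infty$, then
$d(P(t),\xi_t)\to0$ by Lemma~\ref{lem:round}. The assumption on the
sequence gives $\e(P,\Y)=0$, and so
$\e(\A_t,\Y)\le\e(P(t),\Y)\to0$. Otherwise there is an integer $b_0$
with $b(t)\ge b_0$ infinitely often. From some time on, the sets
$\rho_b(P(t))$ are fixed for all $b\ge b_0$, and so is the query
$\varphi_j=\max\{\psi,b_0-1\}$. It is bounded above on $\Y$, because
$\psi(z)=b$ implies $3s\,2^b<d(P(t),z)$. Once $b(t)\ge b_0$ after this
time, the retained answer keeps the level at least $b_0$ forever.
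Hence $j$ is settled, and $b(t)=\varphi_j(a_j(t))$ is eventually
constant. This completes the induction.

Suppose now that the defining property of being settled holds for all
$j\le K$ and $t\ge t_0$. Put
$S_t=\A_{t_0-1}\cup\{\xi_{t_0},\ldots,\xi_t\}$. By induction on $t$,
the point $a_j(t)$ is the answer to $\varphi_j$ on $S_t$. By induction
on $j$, the transcript of $S_t$ then begins with
$a_1(t),\ldots,a_K(t)$. Let $\delta_t$ be the Hausdorff distance
between $S_t$ and $\Y$ in the maximum norm. It tends to $0$ by
compactness, and Theorem~\ref{the:quality} gives
\[
\e(\A_t,\Y)\le(6s+4)\opt_k(S_t)+\delta_t
\le(6s+4)\bigl(\opt_k(\Y)+\delta_t\bigr)+\delta_t .\qedhere
\]
\end{proof}

\section{A lower bound on the archive size}

An absorbing archive remains absorbing when other points are deleted
from the problem. We construct a problem in which every archive leaves
some point badly approximated, although the archive and this point lie
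in a subproblem with $\opt_k\le1$.

Let $K\ge k$ and $C\ge1$ be given, and put
\[
\lambda=\lceil K/k\rceil,\qquad q=4\lambda,\qquad h=\lceil C\rceil,
\qquad\gamma=4hq^{h+1}.
\]
We define lengths $\ell_j$ and families $\F_j$ of nonempty subsets of
$\{1,\ldots,\ell_j\}$, called \emph{patterns}. Start with $\ell_0=1$
and $\F_0=\{\{1\}\}$. Put $n_j=\gamma|\F_j|$,
$\ell_{j+1}=n_j\ell_j$, and
\[
\F_{j+1}=\Bigl\{\,\bigcup_{a\in J}(F+a\ell_j)\Bigm|
F\in\F_j,\ J\subseteq\{0,\ldots,n_j-1\},\ 1\le|J|\le q\Bigr\}.
\]
A pattern in $\F_j$ has at most $q^j$ elements. From
$|\F_{j+1}|\le|\F_j|\,n_j^q$ we get $n_{j+1}\le n_j^{q+1}$, and so
\begin{align}
\label{eq:length}
\ell_h=n_0\cdots n_{h-1}\le\gamma^{(q+1)^h}.
\end{align}
For the construction, assume that $k\ge\ell_h2^{\ell_h}$. Let $D$ be
the least integer with $\ell_h2^D>\lambda kq^h$. Then $D>\ell_h$ and
\begin{align}
\label{eq:D}
Kq^h<\ell_h2^D\le kq^{h+1}/2 .
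\end{align}

\begin{definition}[layered rectangles]
For $0\le j\le h$, a $j$-block is an interval
$I=\{a\ell_j+1,\ldots,(a+1)\ell_j\}\subseteq\{1,\ldots,\ell_h\}$ with
$a\in\Zed$. An element of layer $j$ is a triple $g=(I,u,v)$, where $I$
is such a block and the strings $u,v\in\{0,1\}^D$ differ exactly in
the positions $F+a\ell_j$, for some pattern $F\in\F_j$. Its rectangle
is
\[
\Rect(g)=\{(\alpha,\alpha')\in\{0,1\}^D\times\{0,1\}^D\mid
\alpha_p=u_p\text{ for }p\ge\min I,\
\alpha'_p=v_p\text{ for }p\le\max I\}.
\]
We say that $g$ covers $g'$ if $\Rect(g)\subseteq\Rect(g')$.
\end{definition}

\begin{lemma}
\label{lem:few}
For any set of at most $K$ elements, some element of layer $0$ is
covered by none of them.
\end{lemma}

\begin{proof}
Suppose that $(I,u,v)$ covers the element $(\{p\},u',v')$ of layer
$0$. The pair $(u,v)$ lies in the first rectangle, hence in the
second. So $u'$ agrees with $u$ from position $p$ on, and $v'$ agrees
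with $v$ up to position $p$. Since $u'$ and $v'$ differ exactly at
$p$, we have $u_p\ne v_p$, and $p$ determines $u'$ and $v'$. Each
element thus covers at most $q^h$ of the $\ell_h2^D$ elements of layer
$0$. The claim follows from (\ref{eq:D}).
\end{proof}

\begin{lemma}
\label{lem:merge}
Every set $W$ of elements of a layer $j<h$ can be covered by at most
$2|W|/q+k/(4h)$ elements of layer $j+1$.
\end{lemma}

\begin{proof}
Classify the elements $(I,u,v)\in W$ by the $(j+1)$-block
$I'\supseteq I$, by their pattern $F$, and by the bit of $u$ at the
first position where $u$ and $v$ differ. There are at most
$2|\F_j|\ell_h/\ell_{j+1}\le2\ell_h/\gamma$ classes. Within a class
$W'$, the pairs $\{u,v\}$ belonging to the same $I$ are disjoint.

Place a token on each string in $\{0,1\}^D$. Go through the $j$-blocks
$I\subseteq I'$ from left to right, and for each $(I,u,v)\in W'$
exchange the tokens currently on $u$ and $v$. There are $2|W'|$ moves
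in total, and each token moves at most once per block. Cut the
sequence of moves of each token into runs of $q$ consecutive moves,
with a shorter last run if necessary. This gives at most
$2|W'|/q+2^D$ runs.

If a run leads from $u'$ to $v'$, these strings differ in a union of
at most $q$ translates of $F$, so $(I',u',v')$ is an element of layer
$j+1$. For each $(I,u,v)\in W'$, some run contains the corresponding
move from $u$ to $v$. Its earlier moves change only positions before
$I$, and its later moves only positions after $I$. Hence $u'$ agrees
with $u$ from $\min I$ on, and $v'$ agrees with $v$ up to $\max I$. As
$I\subseteq I'$, the element $(I',u',v')$ covers $(I,u,v)$.

Summing over the classes, we use at most $2|W|/q+2\ell_h2^D/\gamma$
elements. By (\ref{eq:D}), the second term is at most $k/(4h)$.
\end{proof}

\begin{theorem}
\label{the:lower}
There is an absolute constant $c>0$ such that, for $m\ge5$,
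$K\ge k\ge4$ and $C\ge1$, every convergent archiver of capacity $K$
with ratio $C$ against $k$ points satisfies
\[
K\ge\tfrac12\,k\,(\log_2\log_2k)^{c/C}.
\]
In particular, capacity $O(k)$ forces a ratio of
$\Omega(\log\log\log k)$.
\end{theorem}

\begin{proof}
Suppose first that $k\ge\ell_h2^{\ell_h}$, so that the construction
applies. Read $\alpha$ as a binary number whose most significant
position is $D$, and $\alpha'$ as one whose most significant position
is $1$. For $g$ in layer $j$, the set $\Rect(g)$ then consists of the
$2^{D-\ell_j}$ integer points of a rectangle
$[a_1,a_2]\times[a_3,a_4]$ with integer corners, and it determines
$g$. With $H=h+1$, identify $g$ with the objective vector
\[
(Ha_1,\,-Ha_2,\,Ha_3,\,-Ha_4,\,-j).
\]
Let $\X=\Y$ consist of these vectors and
$g_\infty=(H2^D,H2^D,H2^D,H2^D,-H)$. Any further objectives are
constant.

For $g$ in layer $j$ and $g'$ in layer $j'$, we have
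$d(g,g')=j-j'\ge0$ if $g$ covers $g'$, and $d(g,g')\ge H$ otherwise.
Distinct elements of one layer do not cover each other. Also
$d(g_\infty,g)=H-j>0$ and $d(g,g_\infty)>0$. In particular, $\Y$ is
independent.

Since the archiver converges on $\Y$, the finite Markov chain
$(\A_t)$ has an absorbing state $\A$. Thus $\up(\A,\xi)=\A$ with
probability one for all $\xi\in\Y$. By Lemma~\ref{lem:few}, there is
an element $e$ of layer $0$ with $d(\A,e)\ge H>C$. Apply
Lemma~\ref{lem:merge} to the part of $\A$ in each layer $j<h$, and let
$Z$ be the union of the covers. Then $|Z|\le2K/q+k/4\le3k/4$.

Consider the problem $\Y'=\A\cup Z\cup\{e,g_\infty\}$. The set
$Z\cup\{e,g_\infty\}$ has at most $k$ elements, since
$k\ge\gamma\ge8$. Its error on $\Y'$ is at most $1$: the points of
$\A$ in layers below $h$ are served by $Z$, and those in layer $h$ by
$g_\infty$. Hence $\opt_k(\Y')\le1$. With positive probability, the
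first $|\A|$ samples from $\Y'$ are exactly the elements of $\A$. The
archiver keeps them all and never changes its archive again. The limit
then has error greater than $C$, a contradiction.

Therefore $k<\ell_h2^{\ell_h}\le4^{\ell_h}$, and (\ref{eq:length})
gives $\log_2\log_2k\le1+(q+1)^h\log_2\gamma$. Since $q\le8K/k$ and
$h\le2C$, the right-hand side is at most $(2K/k)^{C/c}$ for a suitable
absolute constant $c>0$.
\end{proof}

\section{Conclusions}

For every fixed number of objectives, an archive of $O(k^{1+\eta})$
points is all the memory that random search needs to come within a
constant factor of the best $k$-point approximation, on finite and on
continuous problems. For five or more objectives, $O(k)$ points are
not enough. The lower bound uses no complexity assumption. It also
grows faster than the ratio $O(\log^*k)$ that is attainable offline in
polynomial time, so it reflects a limitation of archiving itself.

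The exact capacity needed for a constant ratio remains open, and
$k\cdot\mathrm{polylog}\,k$ might suffice. We also do not know whether
linear capacity is enough for three or four objectives. Finally,
$\kappa$ contains the factor $m^{mL}$, which would have to be reduced
before the guarantee applies to the archive sizes used in practice.

\begin{thebibliography}{99}

\bibitem{A01} A.~Archer. Two $O(\log^*k)$-approximation algorithms for
the asymmetric $k$-center problem. In \emph{IPCO 2001}, LNCS 2081,
pages 1--14, 2001.

\bibitem{BF13} K.~Bringmann and T.~Friedrich. Approximation quality of
the hypervolume indicator. \emph{Artificial Intelligence},
195:265--290, 2013.

\bibitem{BF14} K.~Bringmann and T.~Friedrich. Convergence of
hypervolume-based archiving algorithms. \emph{IEEE Transactions on
Evolutionary Computation}, 18(5):643--657, 2014.

\bibitem{C05} J.~Chuzhoy, S.~Guha, E.~Halperin, S.~Khanna,
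G.~Kortsarz, R.~Krauthgamer, and J.~Naor. Asymmetric $k$-center is
$\log^*n$-hard to approximate. \emph{Journal of the ACM},
52(4):538--551, 2005.

\bibitem{DY09} I.~Diakonikolas and M.~Yannakakis. Small approximate
Pareto sets for biobjective shortest paths and other problems.
\emph{SIAM Journal on Computing}, 39(4):1340--1371, 2009.

\bibitem{FW95} S.~Floyd and M.~Warmuth. Sample compression,
learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine
Learning}, 21:269--304, 1995.

\bibitem{G85} T.~F. Gonzalez. Clustering to minimize the maximum
intercluster distance. \emph{Theoretical Computer Science},
38:293--306, 1985.

\bibitem{GK73} R.~L. Graham and D.~J. Kleitman. Increasing paths in
edge ordered graphs. \emph{Periodica Mathematica Hungarica},
3:141--148, 1973.

\bibitem{IKK01} K.~Ikeda, H.~Kita, and S.~Kobayashi. Failure of
Pareto-based MOEAs: Does non-dominated really mean near to optimal? In
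\emph{CEC 2001}, pages 957--962, 2001.

\bibitem{KC03} J.~D. Knowles and D.~Corne. Properties of an adaptive
archiving algorithm for storing nondominated vectors. \emph{IEEE
Transactions on Evolutionary Computation}, 7(2):100--116, 2003.

\bibitem{KP07} V.~Koltun and C.~H. Papadimitriou. Approximately
dominating representatives. \emph{Theoretical Computer Science},
371(3):148--154, 2007.

\bibitem{L07} M.~Laumanns. Stochastic convergence of random search to
fixed size Pareto set approximations. arXiv:0711.2949, 2007.

\bibitem{LTDZ02} M.~Laumanns, L.~Thiele, K.~Deb, and E.~Zitzler.
Combining convergence and diversity in evolutionary multiobjective
optimization. \emph{Evolutionary Computation}, 10(3):263--282, 2002.

\bibitem{LZ11} M.~Laumanns and R.~Zenklusen. Stochastic convergence of
random search methods to fixed size Pareto front approximations.
\emph{European Journal of Operational Research}, 213(2):414--421,
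2011.

\bibitem{LLY24} M.~Li, M.~L\'opez-Ib\'a\~nez, and X.~Yao.
Multi-objective archiving. \emph{IEEE Transactions on Evolutionary
Computation}, 28(3), 2024. arXiv:2303.09685.

\bibitem{LKL11} M.~L\'opez-Ib\'a\~nez, J.~D. Knowles, and M.~Laumanns.
On sequential online archiving of objective vectors. In \emph{EMO
2011}, LNCS 6576, pages 46--60, 2011.

\bibitem{M66} G.~M. Morton. A computer oriented geodetic data base and
a new technique in file sequencing. Technical report, IBM, Ottawa,
1966.

\bibitem{PT13} J.~Pach and G.~Tardos. Tight lower bounds for the size
of epsilon-nets. \emph{Journal of the American Mathematical Society},
26(3):645--658, 2013.

\bibitem{RA00} G.~Rudolph and A.~Agapie. Convergence properties of
some multi-objective evolutionary algorithms. In \emph{CEC 2000},
pages 1010--1016, 2000.

\bibitem{SLCDT08} O.~Sch\"utze, M.~Laumanns, C.~A. Coello Coello,
M.~Dellnitz, and E.-G. Talbi. Convergence of stochastic search
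algorithms to finite size Pareto set approximations. \emph{Journal of
Global Optimization}, 41(4):559--577, 2008.

\bibitem{VY05} S.~Vassilvitskii and M.~Yannakakis. Efficiently
computing succinct trade-off curves. \emph{Theoretical Computer
Science}, 348:334--356, 2005.

\end{thebibliography}

\end{document}
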